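# Global Convergence to Exact Equivariance for Augmented Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data augmentation is the simplest way to tell a network about a symmetry, but it is rarely known to produce an exactly symmetric model. Dong, Flinth and Gerken studied variational Bayesian neural networks trained on data augmented by an entire finite group. They showed that training stays symmetric if it starts symmetric and uses exact gradients, and that the optimum is symmetric if it is unique. We give conditions under which all of these provisos can be dropped. The variational objective then has exactly one stationary point, this point is exactly equivariant, and stochastic gradient descent converges to it with high probability from any initialization. The group may be any compact group, and finitely many of its elements suffice for the augmentation. The conditions hold for every smooth network and every dataset if the variational family is a polynomial exponential family of sufficiently high degree. For $N$ samples and a family that factorizes over $n$ parallel units, they hold for $n\gtrsim\sqrt N$ with polynomial factors and for $n\gtrsim N$ with Gaussian factors. Both exponents are optimal.

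## 1 Introduction

A symmetry can be built into a neural network or learned from transformed copies of the data. The second approach leaves the architecture free, but its outcome depends on the training dynamics. It gives exact equivariance for infinite ensembles [2, 3], whereas a single network can be repelled from the symmetric parameters [4].

Dong, Flinth and Gerken [1] proposed to replace the ensemble by one Bayesian neural network (BNN), trained by variational inference (VI) over an exponential family. Their main result [1, Theorem 3.7] concerns full augmentation by a finite group $G$. It states that exact gradient descent preserves the set $H_G$ of symmetric variational parameters, and that the minimizer lies in $H_G$ if it is unique. It does not say when uniqueness holds, or whether training approaches $H_G$ from outside. In their experiments, stochastic gradients drift away from $H_G$. They ask whether, and how fast, training drives the equivariance defect to zero, and they leave augmentation by freshly sampled group elements open. For continuous groups, they expect finite augmentation to leave a discretization error.

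We answer these questions under an explicit condition on the network and the variational family. Our contributions are as follows.

- We prove that the variational objective has a single stationary point, which lies in $H_G$ and attracts every initialization. The equivariance defect decays exponentially under gradient descent, and as $O(1/t)$ under mini-batching, Monte Carlo sampling and random augmentation (Theorem 3.5). The posterior need not be log-concave or unimodal.
- We treat all compact groups and characterize the augmentation schemes that preserve $H_G$. Finite such schemes always exist, and they lead to exactly the same limit as augmentation by the whole group (Theorem 3.2 and Proposition 3.3).
- We verify the condition for arbitrary smooth networks and for two factorized families (Theorem 3.6). The widths required for the latter cannot be reduced, apart from constants and a logarithm (Proposition 3.8).

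## 2 Related Work

**Augmentation and training dynamics.** Nordenfors, Ohlsson and Flinth [4] showed that the equivariant parameters of an ordinary network form an invariant, possibly unstable, set under augmented training. Nordenfors and Flinth [5] make this set attracting by penalizing the distance to it. We add no such penalty. Huang, Flinth and Gerken [6] analyze stochastic weight averaging under the assumption that training has approached an equivariant minimum. Maass and Fontbona [7] obtain symmetric minimizers for shallow networks at infinite width, where the objective is convex. Our results hold at finite width, without convexity of the objective.

**Partial augmentation.** Random subsets of the group give approximate guarantees [8, 9]. Tahmasebi, Weber and Jegelka [8] also show that exact invariance by averaging needs the whole group if the hypothesis space contains every irreducible representation. The idea of augmenting with a quadrature rule appears in the work of Klintebäck, Ortner and Silberman [10], who obtain exact symmetry for linear least squares. Here the quadrature rule depends only on the sufficient statistics of the variational family, and the network may be arbitrarily nonlinear.

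**Symmetry and uniqueness in VI.** Gaussian VI is a convex problem for log-concave targets [11]. Margossian, Saul and Rankin [12, 13] prove that location-scale families recover even and elliptical symmetries under shape conditions on the target. Marks, Paccagnan and van der Wilk [14] treat general groups, assuming a unique minimizer. Our proof uses the observation of Salimans and Knowles [15] that stationarity in an exponential family is a least-squares condition. Barron and Sheu [16] studied polynomial exponential families for the forward Kullback–Leibler divergence. That divergence is convex in the natural parameters, unlike the one used in VI.

## 3 Theory

We first determine which augmentation schemes preserve $H_G$ (Section 3.2). We then state the main result (Section 3.3), and finally identify networks for which its conclusion holds or fails (Section 3.4).

### 3.1 Preliminaries

**Group actions.** Let $G$ be a compact group with Haar probability measure $\nu$. It acts by continuous orthogonal representations on Euclidean input and output spaces $\mathcal X$ and $\mathcal Y$, and by such a representation $\rho$ on an invariant set of weights $\Theta\subseteq\mathbb R^d$. The network $f$ and the loss $\ell\ge0$ are continuous. As in [1], they satisfy
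$$f(gx;\rho(g)\theta)=gf(x;\theta),\qquad \ell(gy,g\hat y)=\ell(y,\hat y).\tag{1}$$
For $z=(x,y)$ we write $\ell_z(\theta)=\ell(y,f(x;\theta))$.

**Exponential families.** The variational densities are $q_\eta(\theta)\propto h(\theta)\exp(\eta^\top T(\theta))$, with $T$ continuous. The natural parameter space $H\subseteq\mathbb R^k$ is open and convex. The family is minimal, so the Fisher matrix $I(\eta)=\operatorname{Cov}_\eta(T)$ is positive definite. We assume that the family is closed under $G$. By [1, Theorem 3.2], we then have
$$T(\rho(g)^{-1}\theta)=M_gT(\theta)+d_g,$$
and $\rho(g)$ pushes $q_\eta$ forward to $q_{\phi_g(\eta)}$, where $\phi_g(\eta)=M_g^\top\eta+b_g$. The map $g\mapsto M_g^{-1}$ is a continuous representation.

Let $H_G$ be the set of common fixed points of the $\phi_g$. The prior is $p_0=q_{\eta_0}$ with $\eta_0\in H_G$.

**Data augmentation.** The data are described by a compactly supported probability measure $P$, for example an empirical measure. An *augmentation scheme* is a probability measure $\mu$ on $G$. It defines the objective
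$$\mathcal L_\mu(\eta)=\mathbb E_\eta[U_\mu]+\beta D_{\rm KL}(q_\eta\Vert p_0),\qquad U_\mu(\theta)=\iint\ell_{gz}(\theta)\,d\mu(g)\,dP(z).$$
We call $N=1/\beta$ the sample size, since this choice of $\beta$ gives the rescaled negative evidence lower bound for $N$ samples. The objective of [1] is $\mathcal L_\nu$ for finite $G$. We assume that $\mathbb E_\eta[\ell_z]$ and its $\eta$-gradient are continuous in $(\eta,z)$. This is automatic under Assumption 3.4 below.

**Equivariance.** The predictive map $F_\eta(x)=\mathbb E_\eta f(x;\theta)$ is equivariant for $\eta\in H_G$, by (1). For a compactly supported test distribution $P_{\mathcal X}$, its equivariance defect is
$$\Delta^{\rm eq}_F(\eta)=\mathbb E_{x\sim P_{\mathcal X},\,g\sim\nu}\|F_\eta(gx)-gF_\eta(x)\|^2 .$$

**Training.** We consider updates
$$\eta^{(t+1)}=\eta^{(t)}-\alpha_t\,S(\eta^{(t)})\,\hat g_t,\tag{2}$$
where $\alpha_t>0$ and the preconditioner $S$ is continuous, symmetric and positive definite. Plain and natural gradient descent correspond to $S=\mathrm{Id}$ and $S=I^{-1}$.

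The gradients are *exact* if $\hat g_t=\nabla\mathcal L_\mu(\eta^{(t)})$. They are *stochastic* if, given the past, $\hat g_t$ has this mean and a second moment bounded by a locally bounded function of $\eta^{(t)}$. For example, one may draw $z\sim P$, $g\sim\mu$ and $\theta\sim q_\eta$ independently at each step and use
$$\hat g=\ell_{gz}(\theta)\,\big(T(\theta)-\mathbb E_\eta T\big)+\beta\nabla_\eta D_{\rm KL}(q_\eta\Vert p_0).$$

### 3.2 Finite augmentation for compact groups

The argument of [1] starts from an invariant likelihood, which finite augmentation by an infinite group generally does not provide. A weaker property suffices.

**Definition 3.1 (Design).** Let $\Pi_\mu=\int M_g^{-1}\,d\mu(g)$. The scheme $\mu$ is a *design* if $\Pi_\mu=\Pi_\nu$.

**Theorem 3.2 (Schemes that preserve $H_G$).** *Consider (2) with exact gradients, and either $S=I^{-1}$, or $S=\mathrm{Id}$ with all $M_g$ orthogonal.*

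1. ***Agreement with full augmentation.*** *If $\mu$ is a design, then $\mathcal L_\mu=\mathcal L_\nu$ and $\nabla\mathcal L_\mu=\nabla\mathcal L_\nu$ on $H_G$. Iterates started in $H_G$ stay there as long as they stay in $H$.*
2. ***Symmetric criticality.*** *If $\mu$ is a design, every stationary point of $\mathcal L_\mu|_{H_G}$ is stationary for $\mathcal L_\mu$ on $H$.*
3. ***Necessity.*** *Suppose $\mu$ is not a design. Take the squared loss and the neuron $f(x;\theta)=\operatorname{cas}\langle x,\theta\rangle$, where $\operatorname{cas}=\cos+\sin$ and $G$ acts by $\rho$ on inputs and trivially on outputs. For every $\eta^{(0)}\in H_G$ there is a one-point dataset for which $F_{\eta^{(1)}}$ is not equivariant, for any step size with $\eta^{(1)}\in H$.*

Taking $\mu=\nu$ recovers the preservation of $H_G$ proved in [1]. The proof builds on the gradient transformation rule used in [1, 4]. Part 2 is a version of Palais' principle [17] for an objective that need not be invariant.

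**Proposition 3.3 (Finite designs).** *There is a design with at most $k^2+1$ atoms. Suppose in addition that $T$ is polynomial of degree at most $r$, and that $\rho$ is a sum of copies of the input, output and trivial representations. Then there is a design that does not depend on the multiplicities and has at most $\binom{d_*+r}{r}$ atoms, where $d_*=(\dim\mathcal X)^2+(\dim\mathcal Y)^2$.*

Both results are proved in Appendix A. The second bound covers multilayer perceptrons of all widths and depths, with $G$ acting trivially on the hidden layers. For $SO(2)$ acting on planar point clouds with scalar outputs, $r+1$ equally spaced rotations form a design.

### 3.3 Data augmentation forces equivariance

Split the weights into blocks $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in\mathbb R^m$, and let $q_\eta=\prod_iq_i$ with separately parametrized factors. We allow $n=1$. The factors are of one of two types.

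- **Gaussian blocks.** Each $q_i$ ranges over all nondegenerate Gaussians on $\mathbb R^m$, or over those with diagonal covariance.
- **Polynomial blocks of degree $r\ge1$.** Each $\theta_i$ lies in a closed ball $K$ and has a continuous prior density $h_0>0$. Each $q_i$ ranges over the densities proportional to $h_0e^{u}$, where $u$ is a polynomial of degree at most $r$.

Polynomial blocks are closed under any orthogonal action on the blocks if $K$ is centered and $h_0$ is radial. Thus the family need not be adapted to $G$.

Let $\mathcal V$ be the span of the constants and the sufficient statistics of one block. Let $Z$ be a compact $G$-invariant set containing $\operatorname{supp}P$, and write $\operatorname{osc}=\sup-\inf$. The dependence of the loss on a single block is measured by
$$\omega=\sup_{z\in Z,\,i,\,\theta_{-i}}\ \operatorname*{osc}_{\theta_i}\,\ell_z(\theta),\qquad 
\varepsilon=\sup_{z\in Z,\,i,\,\theta_{-i}}\ \inf_{u\in\mathcal V}\ \sup_{\theta_i}|\ell_z(\theta)-u(\theta_i)| ,$$
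where $\theta_{-i}$ denotes the other blocks. The interaction between blocks is measured by the least $\Gamma\ge0$ such that
$$\sum_{i\ne j}\mathbb E_\eta[v_iv_j\ell_z]\ge-\Gamma\sum_i\mathbb E_\eta[v_i^2]\tag{3}$$
for all $z\in Z$, all $\eta\in H$, and all $v_i=v_i(\theta_i)\in\mathcal V$ with $\mathbb E_\eta v_i=0$.

**Assumption 3.4 (Blockwise approximability).** The network is bounded uniformly in $\theta\in\Theta$ on compact sets of inputs, and
$$4\Gamma\le\beta,\qquad 18\,\kappa\,\varepsilon\le\beta .$$
Here $\kappa=1$ for Gaussian blocks, and $\kappa=(2r)^m\exp\big(\tfrac12(\omega/\beta+\operatorname{osc}\log h_0)\big)$ for polynomial blocks.

**Theorem 3.5 (Global equivariance of VI).** *Let Assumption 3.4 hold and let $\mu$ be a design.*

1. ***Unique stationary point.*** *$\mathcal L_\mu$ has exactly one stationary point $\eta^*\in H$. It is the global minimizer, and $\nabla^2\mathcal L_\mu(\eta^*)\succeq\frac\beta4I(\eta^*)$.*
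2. ***Exact equivariance.*** *We have $\eta^*\in H_G$, so $F_{\eta^*}(gx)=gF_{\eta^*}(x)$ for all $g$ and $x$. The point $\eta^*$ is the same for every design, including $\nu$.*
3. ***Convergence from any initialization.*** *Fix $\eta^{(0)}\in H$ and any preconditioner.*
   - *With exact gradients and a sufficiently small constant step, $\eta^{(t)}\to\eta^*$ and $\Delta_F^{\rm eq}(\eta^{(t)})=O(e^{-ct})$ for some $c>0$.*
   - *With stochastic gradients, fix $\delta\in(0,1)$. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2$ is sufficiently small, the iterates stay in $H$ and converge to $\eta^*$ on an event $\mathcal E$ of probability at least $1-\delta$. For $\alpha_t=a/(t+t_0)$, with $a$ and then $t_0$ sufficiently large,*
   $$\mathbb E\big[\Delta_F^{\rm eq}(\eta^{(t)})\mathbf 1_{\mathcal E}\big]=O(1/t).$$
4. ***Accuracy.*** *With the infimum taken over all product distributions $q=\prod_iq_i$, symmetric or not,*
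$$\mathcal L_\nu(\eta^*)\le\inf_q\big\{\mathbb E_q[U_\nu]+\beta D_{\rm KL}(q\Vert p_0)\big\}+\frac{n\varepsilon^2}{2\beta}.$$

The last term is at most $n/(648N)$. The proof is in Appendix C.

Good approximation of the posterior would by itself give only approximate symmetry, and only for global minimizers. The difficulty is to exclude all other stationary points, such as distributions concentrated on a single mode. At a stationary point, the least-squares condition forces a certain polynomial $u$ to have small variance under $q_i$. This is normally weak information, since $q_i$ may be very concentrated. However, $q_i$ is comparable to $e^u$ itself, and Appendix B shows that $u$ must then be almost constant on all of $K$. It follows that every stationary point is a strict local minimum, and a topological argument leaves only one.

### 3.4 Sufficient widths and symmetry breaking

Besides general networks, we consider averages of $n$ parallel units,
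$$f(x;\theta)=\frac1n\sum_{i=1}^n\psi(x;\theta_i).\tag{4}$$
A unit may be a deep network or a single neuron $\psi(x;a,w,b)=a\,\sigma(\langle w,x\rangle+b)$. For (4), we assume for all $(x,y)\in Z$ that $\|\psi(x;\cdot)\|\le B$ and that $\ell(y,\cdot)$ is convex and $C^3$. Let $L$ bound the operator norms of its first three derivatives on the ball of radius $B$. The squared loss and softmax cross-entropy qualify.

**Theorem 3.6 (Networks that satisfy the assumption).** *Assumption 3.4 holds in each of the following cases.*

1. ***Arbitrary smooth networks.*** *$f$ and $\ell$ are smooth, $P$ and $\beta$ are arbitrary, and the family is a single polynomial block of sufficiently large degree.*
2. ***Polynomial factors.*** *$f$ has the form (4), $\psi$ and $\ell$ are real analytic, the blocks are polynomial, and*
$$n^2\ge4LB^2(1+3B)N,\qquad r\ge C(1+N/n).$$
*The constant $C$ depends only on $\psi,\ell,Z,K$ and $h_0$.*
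3. ***Gaussian factors.*** *$f$ has the form (4), $\psi$ is bounded and continuous, the blocks are Gaussian, and*
$$n^2\ge4LB^2(1+3B)N,\qquad n\ge18LBN .$$

The proof is in Appendix D. Part 2 includes the regime $n\ll N$, in which the data dominate the prior. Part 3 includes the mean-field Gaussian family of [1], under permutation actions. If $\psi$ has bounded second derivatives, Gaussian uniqueness for $n\gtrsim N$ also follows from log-concavity [11]. Part 3 needs no such bound, and its constants depend on a unit only through $B$.

**Remark 3.7 (The posterior need not be symmetric).** Take the neuron of Theorem 3.2(3) on a centered ball, the squared loss, and one data point with $y\neq0$ and infinite orbit $Gx$. For a finite design $\mu=\sum_jw_j\delta_{g_j}$, the even part of $U_\mu$ is a constant minus a nonzero multiple of $\sum_jw_j\cos\langle g_jx,\theta\rangle$. Its set of frequencies is finite and meets $Gx$, so it is not $G$-invariant. Hence the likelihood and the exact posterior are not invariant. Nevertheless, once the degree is large and $\mu$ is a design for that degree, the variational optimum is exactly invariant.

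Some hypothesis beyond those of [1] is needed for Theorem 3.5, and the widths above have the right order.

**Proposition 3.8 (Symmetry breaking).** *In each case below there are a group, an analytic unit, an analytic convex loss, an invariant prior and a dataset, all independent of $n$ and $N$, such that the network (4) has the stated property.*

1. *With Gaussian blocks and $n\le N/250$, no global minimizer of $\mathcal L_\nu$ has an equivariant predictive map.*
2. *With polynomial blocks of any degree, $n$ even and $4n^2\log(60n)<N$, no global minimizer of $\mathcal L_\nu$ lies in $H_G$.*

The examples are given in Appendix E.

## 4 Conclusion and limitations

Under Assumption 3.4, a single run of augmented variational training converges to an exactly equivariant BNN. It needs neither a symmetric initialization nor exact gradients, and finitely many transformations suffice for any compact group.

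The result has several limitations. A polynomial block has $\binom{m+r}{r}-1$ parameters, so Theorem 3.6(1) does not give a practical algorithm for large networks. In Theorem 3.6(2), the number of parameters is linear in the width for fixed $N/n$, but grows rapidly with the size of a unit. Both parts need bounded weights and smooth activations. The Gaussian result needs bounded units and a regime in which the prior has a strong influence. Proposition 3.8 shows that this last restriction cannot be removed in general. Finally, the constants in the convergence rates depend on the problem and the initialization, and we report no experiments.

## A Proofs of Theorem 3.2 and Proposition 3.3

**Proof of Theorem 3.2.** Let $J(\eta;z)=\mathbb E_\eta[\ell_z]+\beta D_{\rm KL}(q_\eta\Vert p_0)$. By (1) and the invariance of the prior, $J(\phi_g(\eta);gz)=J(\eta;z)$. At $\eta\in H_G$, this identity and its derivative give
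$$J(\eta;gz)=J(\eta;z),\qquad\nabla J(\eta;gz)=M_g^{-1}\nabla J(\eta;z).$$
Hence, for every $\mu$ and every $\eta\in H_G$,
$$\mathcal L_\mu(\eta)=\mathcal L_\nu(\eta),\qquad\nabla\mathcal L_\mu(\eta)=\Pi_\mu\int\nabla J(\eta;z)\,dP(z).\tag{5}$$
Invariance of the Haar measure gives $M_g^{-1}\Pi_\nu=\Pi_\nu M_g^{-1}=\Pi_\nu$. In particular $\Pi_\nu\Pi_\mu=\Pi_\nu$.

For $\eta\in H_G$, the vectors $T(\theta)$ and $T(\rho(g)^{-1}\theta)$ have the same law, so $I=M_gIM_g^\top$. Both preconditioners therefore satisfy $M_g^\top S=SM_g^{-1}$ on $H_G$. For $\eta^+=\eta-\alpha Sw$ we obtain
$$\phi_g(\eta^+)-\eta^+=\alpha S\,(w-M_g^{-1}w).\tag{6}$$

*Part 1.* For a design, (5) shows that $w=\nabla\mathcal L_\mu(\eta)$ equals $\nabla\mathcal L_\nu(\eta)$ and is fixed by every $M_g^{-1}$. Thus (6) vanishes.

*Part 2.* For any $\xi\in\mathbb R^k$, the vector $\Pi_\nu^\top\xi$ is fixed by every $M_g^\top$, so it is tangent to $H_G$. At a stationary point of the restriction, the gradient $w=\Pi_\nu w$ therefore satisfies $w^\top\xi=w^\top\Pi_\nu^\top\xi=0$.

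*Part 3.* A finite signed measure $\lambda$ is determined by $x\mapsto\int\operatorname{cas}\langle x,\theta\rangle\,d\lambda$, because the even and odd parts of this function give its Fourier transform. Since $F_\eta(g^{-1}x)=F_{\phi_g(\eta)}(x)$, the map $F_\eta$ is invariant only if $\eta\in H_G$.

Now fix $\eta=\eta^{(0)}$. If $\xi^\top\nabla_\eta F_\eta(x)=0$ for all $x$, then the measure $\xi^\top(T-\mathbb E_\eta T)\,q_\eta$ vanishes, and $\xi=0$ by minimality. So the vectors $\nabla_\eta F_\eta(x)$ span $\mathbb R^k$. For the loss $\frac12(y-\hat y)^2$, the gradient $\nabla J(\eta;x,y)$ is affine in $y$ with slope $-\nabla_\eta F_\eta(x)$. Hence the vectors $\nabla J(\eta;z)$ also span $\mathbb R^k$.

Choose $z$ with $w:=\Pi_\mu\nabla J(\eta;z)\neq\Pi_\nu\nabla J(\eta;z)$, and let $P=\delta_z$. Then $\Pi_\nu w\ne w$, so some $M_g^{-1}$ moves $w$. By (5) and (6), $\eta^{(1)}\notin H_G$. ∎

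**Proof of Proposition 3.3.** For continuous $\Phi:G\to\mathbb R^s$, the integral $\int\Phi\,d\nu$ lies in the convex hull of the compact set $\Phi(G)$. By Carathéodory's theorem, it is a convex combination of at most $s+1$ values of $\Phi$. Taking $\Phi(g)=M_g^{-1}$ gives the first claim.

For the second, evaluate $T(\rho(g)\theta)=M_g^{-1}T(\theta)+d_{g^{-1}}$ at $k+1$ points where the values of $T$ are affinely independent. This expresses the entries of $M_g^{-1}$ as polynomials of degree at most $r$ in the $d_*$ entries of the input and output representations. Let $\Phi$ list the nonconstant monomials of degree at most $r$ in these entries. ∎

## B A variance bound for polynomial log-densities

We use Markov's inequality: a polynomial $p$ of degree at most $r$ on an interval of length $l$ satisfies $\|p'\|_\infty\le(2r^2/l)\|p\|_\infty$.

**Lemma B.1.** *Let $q=e^{u+\chi}$ be a probability density on a closed ball $K\subset\mathbb R^m$, where $u$ is a polynomial of degree at most $r$ and $\chi$ is bounded. If $\sup_K|u-\mathbb E_qu|\ge\frac14$, then*
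$$\operatorname{Var}_q(u)\ge\tfrac1{64}\,(2r)^{-2m}\,e^{-1/2-\operatorname{osc}\chi}.$$

*Proof.* Put $w=u-\mathbb E_qu$ and $c=(2r)^{-2}$. Since $w$ has a zero in $K$, there is a point $\theta^\circ\in K$ with $|w(\theta^\circ)|=\frac14$. Let
$$D=\{\theta\in K:|w|\le\tfrac14\},\qquad D'=\{\theta\in K:\tfrac18\le|w|\le\tfrac14\}.$$

Parametrize a ray from $\theta^\circ$ by the distance $s\ge0$. It meets $K$ in a segment starting at $s=0$, and it meets $D$ in finitely many closed intervals. Let $[s_0,s_0+l]$ be a maximal such interval with $l>0$. At $s_0$ we have $|w|=\frac14$. This follows from the choice of $\theta^\circ$ if $s_0=0$, and from maximality otherwise.

Markov's inequality gives $|dw/ds|\le r^2/(2l)$ on this interval. Hence $[s_0,s_0+cl]$ lies in $D'$. Moreover,
$$\int_{s_0}^{s_0+cl}s^{m-1}ds=c\int_0^l(s_0+ct)^{m-1}dt\ge c^m\int_{s_0}^{s_0+l}s^{m-1}ds .$$
Summing over intervals and integrating over directions yields $\operatorname{vol}D'\ge c^m\operatorname{vol}D$.

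On $D$, the density varies by a factor of at most $e^{1/2+\operatorname{osc}\chi}$. So $q(D')\ge\lambda q(D)$, where $\lambda=c^me^{-1/2-\operatorname{osc}\chi}\le1$. Consequently
$$q(|w|\ge\tfrac18)=q(D')+1-q(D)\ge\lambda,$$
and $\mathbb E_qw^2\ge\lambda/64$. ∎

## C Proof of Theorem 3.5

Write $\mathcal L=\mathcal L_\mu$, $U=U_\mu$ and $\bar\varepsilon=\varepsilon/\beta\le1/(18\kappa)$. Let $p_{0,i}$ denote the factors of the prior. Since $U$ is bounded, $\mathcal L$ is smooth on $H$.

For any product distribution, set $V_i(\theta_i)=\beta^{-1}\mathbb E[U\mid\theta_i]$. Then
$$\operatorname{osc}V_i\le\omega/\beta,\qquad\min_{u\in\mathcal V}\|V_i-u\|_\infty\le\bar\varepsilon.\tag{7}$$
The first bound follows by averaging. For polynomial blocks, the second is Jensen's inequality for the seminorm $\operatorname{dist}(\cdot,\mathcal V)$ on $C(K)$. For Gaussian blocks, the only bounded elements of $\mathcal V$ are constants. Hence $\varepsilon=\omega/2$, and the second bound follows from the first.

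**Step 1: Derivatives.** Fix $\eta\in H$ and $\xi\in\mathbb R^k$. Put
$$v=\xi^\top(T-\mathbb ET)=\sum_iv_i(\theta_i),\qquad W=\log(q_\eta/p_0)+U/\beta,$$
with expectations under $q_\eta$ and $\mathbb Ev_i=0$. We have $\mathcal L=\beta\,\mathbb EW$, as well as $\partial_\xi q_\eta=vq_\eta$, $\partial_\xi W=v$ and $\partial_\xi v=-\mathbb Ev^2$. Therefore
$$\partial_\xi\mathcal L=\beta\,\mathbb E[vW],\qquad\partial_\xi^2\mathcal L=\beta\,\mathbb E\big[v^2(1+W-\mathbb EW)\big].$$
Up to a constant, $\mathbb E[W\mid\theta_i]$ equals $W_i:=\log(q_i/p_{0,i})+V_i$. For $i\ne j$, the product $v_iv_j$ is orthogonal to every function of a single block. It follows that
$$\partial_\xi\mathcal L=\beta\sum_i\mathbb E[v_iW_i],\tag{8}$$
$$\partial^2_\xi\mathcal L=\beta\sum_i\mathbb E\big[v_i^2(1+W_i-\mathbb EW_i)\big]+\sum_{i\ne j}\mathbb E[v_iv_jU].\tag{9}$$

**Step 2: Every stationary point is a nondegenerate minimum.** Let $\eta$ be stationary and fix $i$. Since $\log(q_i/p_{0,i})\in\mathcal V$, (7) gives $W_i=u+\zeta$ with $u\in\mathcal V$ and $\|\zeta\|_\infty\le\bar\varepsilon$. By (8), $W_i$ is uncorrelated with every element of $\mathcal V$, and in particular with $u$. Hence
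$$\operatorname{Var}(W_i)+\operatorname{Var}(u)=\operatorname{Var}(\zeta)\le\bar\varepsilon^2.\tag{10}$$
We claim that
$$\big|\mathbb E[v_i^2(W_i-\mathbb EW_i)]\big|\le\tfrac12\mathbb Ev_i^2.\tag{11}$$

*Gaussian blocks.* By hypercontractivity [18, Chapter 5], a polynomial of degree at most two in Gaussian variables satisfies $\|v_i\|_4\le3\|v_i\|_2$. By Cauchy–Schwarz and (10), the left side of (11) is at most $9\bar\varepsilon\,\mathbb Ev_i^2\le\frac12\mathbb Ev_i^2$.

*Polynomial blocks.* The definition of $W_i$ gives $q_i=e^{u+\chi}$ with $\chi=\log h_0+\zeta-V_i$. By (7),
$$\operatorname{osc}\chi\le\operatorname{osc}\log h_0+\tfrac19+\omega/\beta .$$
If $\sup_K|u-\mathbb Eu|\ge\frac14$, Lemma B.1 would give
$$\operatorname{Var}(u)\ge\frac{e^{-11/18}}{64\kappa^2}>\frac1{128\kappa^2}>\bar\varepsilon^2,$$
contradicting (10). Thus $|W_i-\mathbb EW_i|\le\frac14+2\bar\varepsilon<\frac12$ everywhere, and (11) follows.

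Inequality (3) passes from $\ell_z$ to its average $U$. Together with (9) and (11), it gives
$$\partial_\xi^2\mathcal L\ge(\beta/2-\Gamma)\sum_i\mathbb Ev_i^2\ge\tfrac\beta4\,\xi^\top I(\eta)\,\xi .$$

**Step 3: Sublevel sets are compact in $H$.** Since $U\ge0$, it suffices to prove this for each $D_{\rm KL}(q_i\Vert p_{0,i})$. For Gaussians, the explicit formula for the divergence bounds the mean and keeps the eigenvalues of the covariance away from $0$ and $\infty$.

For a polynomial block, let $u_\xi$ be the polynomial without constant term whose coefficients form the unit vector $\xi$. Let $q_{t,\xi}\propto h_0e^{tu_\xi}$ and $\varphi(t,\xi)=D_{\rm KL}(q_{t,\xi}\Vert h_0)$. For $t\geq0$ we have $\partial_t\varphi=t\operatorname{Var}(u_\xi)\ge0$.

For $s>0$, the set $D_s=\{u_\xi\ge\max_Ku_\xi-s\}$ satisfies $q_{t,\xi}(D_s)\to1$ as $t\to\infty$. The data processing inequality then gives $\lim_t\varphi(t,\xi)\ge-\log h_0(D_s)$. Level sets of a nonconstant polynomial are null, so $h_0(D_s)\to0$ as $s\to0$. Hence $\varphi(t,\xi)\to\infty$.

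For each $c$, the open sets $\{\xi:\varphi(t,\xi)>c\}$ thus increase with $t$ and cover the unit sphere. By compactness, one of them is the whole sphere. So the closed set $\{D_{\rm KL}\le c\}$ is bounded.

**Step 4: Uniqueness and symmetry.** By Step 3, every forward orbit of $\dot\eta=-\nabla\mathcal L$ stays in a compact subset of $H$ and accumulates at a stationary point. By Step 2, that point is asymptotically stable, so the orbit converges to it. The basins of attraction are therefore disjoint nonempty open sets that cover $H$. Since $H$ is connected, there is only one. A global minimizer exists by Step 3, which proves part 1.

The set $H_G$ is closed in $H$ and contains $\eta_0$. Hence $\mathcal L_\nu|_{H_G}$ has a minimizer. By Theorem 3.2, this point is stationary for $\mathcal L_\mu$ on $H$, for every design $\mu$. It must equal $\eta^*$, which proves part 2.

**Step 5: Convergence.** This is a standard stochastic approximation argument. Let $\Lambda=\mathcal L-\mathcal L(\eta^*)$, $b=(\Lambda(\eta^{(0)})+1)/\delta$ and $\mathcal K=\{\Lambda\le b\}$. For exact gradients take $\delta=\frac12$.

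On the compact set $\mathcal K$, the functions $\Lambda$, $\|\nabla\mathcal L\|^2$ and $\|\eta-\eta^*\|^2$ are bounded by constant multiples of one another. Near $\eta^*$ this follows from nondegeneracy, and elsewhere all three are continuous and positive. Since $f$ is bounded, $F_\eta(x)$ is Lipschitz in $\eta\in\mathcal K$, uniformly on compact sets of inputs. Since $F_{\eta^*}$ is equivariant, $\Delta_F^{\rm eq}\le C_0\Lambda$ on $\mathcal K$.

Define $\bar\Lambda=\min(\Lambda,b)$ on $H$, and $\bar\Lambda=b$ outside $H$. There is a constant $C_1$ such that
$$\bar\Lambda(\eta+\xi)\le\Lambda(\eta)+\nabla\mathcal L(\eta)^\top\xi+C_1\|\xi\|^2\qquad(\eta\in\mathcal K,\ \xi\in\mathbb R^k).\tag{12}$$
For small $\xi$ this is Taylor's theorem. For the remaining $\xi$ it follows from $\bar\Lambda\le b$, after enlarging $C_1$.

With exact gradients, (12) gives $\bar\Lambda(\eta^{(t+1)})\le(1-c_1\alpha+C_2\alpha^2)\Lambda(\eta^{(t)})$ for some $c_1>0$. For small $\alpha$, the iterates stay in $\mathcal K$ and $\Lambda$ decays geometrically.

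With stochastic gradients, let $\tau$ be the exit time from $\mathcal K$, let $\mathcal F_t$ denote the past, and set $Y_t=\bar\Lambda(\eta^{(t\wedge\tau)})$. By (12),
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-c_1\alpha_tY_t\mathbf 1_{\tau>t}+C_3\alpha_t^2.\tag{13}$$
If $C_3\sum\alpha_t^2\le1$, then $b\,\mathbb P(\tau\le t)\le\mathbb EY_t\le\Lambda(\eta^{(0)})+1$. So $\mathcal E=\{\tau=\infty\}$ has probability at least $1-\delta$.

The process $Y_t+C_3\sum_{s\ge t}\alpha_s^2$ is a nonnegative supermartingale, so $Y_t$ converges almost surely. Summing (13) shows that $\sum_t\alpha_tY_t\mathbf 1_{\tau>t}<\infty$ almost surely. Since $\sum\alpha_t=\infty$, the limit of $Y_t$ is zero almost surely on $\mathcal E$.

Finally, $y_t=\mathbb E[Y_t\mathbf 1_{\tau>t}]$ satisfies $y_{t+1}\le(1-c_1\alpha_t)y_t+C_3\alpha_t^2$. Take $\alpha_t=a/(t+t_0)$ with $t_0\ge c_1a\ge2$, and $t_0$ so large that $C_3\sum\alpha_t^2\le1$. Induction gives
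$$y_t\le\frac{\max(t_0y_0,\,C_3a^2)}{t+t_0}.$$
This proves part 3.

**Step 6: Accuracy.** Take $\mu=\nu$ and any product distribution $q$ with finite objective. As a function of $q_i$ alone, the objective is a constant plus $\beta D_{\rm KL}(q_i\Vert\pi_i)$, where $\pi_i\propto p_{0,i}e^{-V_i}$. By (7), $V_i=u+\zeta$ with $u\in\mathcal V$ bounded and $\|\zeta\|_\infty\le\bar\varepsilon$. The density $q_i'\propto p_{0,i}e^{-u}$ belongs to the family, and Hoeffding's lemma gives
$$D_{\rm KL}(q_i'\Vert\pi_i)=\log\mathbb E_{q_i'}e^{-(\zeta-\mathbb E_{q_i'}\zeta)}\le\bar\varepsilon^2/2 .$$
Replacing $q_i$ by $q_i'$ thus increases the objective by at most $\beta\bar\varepsilon^2/2$. Doing so for $i=1,\dots,n$ in turn produces a member of the family, which proves part 4. ∎

## D Proof of Theorem 3.6

Let $E_r(\Phi)$ be the uniform distance on $K$ from a function $\Phi$ to the polynomials of degree at most $r$. We use two classical estimates.

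- *Jackson's inequality* [19]. If $\Phi$ is $C^s$ near $K$, then $E_r(\Phi)\le C_{K,s}\,r^{-s}\|\Phi\|_{C^s(K)}$.
- *The Bernstein–Walsh–Siciak theorem* [20]. For every open neighborhood $O\subset\mathbb C^m$ of $K$ there is $c>0$ such that $E_r(\Phi)=O(e^{-cr})$ for every $\Phi$ holomorphic on $O$. By the uniform boundedness principle, $E_r(\Phi)\le C_Oe^{-cr}\sup_O|\Phi|$.

**Part 1.** With one block we have $\Gamma=0$, and $\omega$ is finite and independent of $r$. The norms $\|\ell_z\|_{C^{m+1}(K)}$ are bounded over $z\in Z$. Hence $\varepsilon=O(r^{-m-1})$ and $\kappa\varepsilon=O(1/r)$.

**Bounds for the network (4).** Changing one block moves $f$ by at most $2B/n$, so $\omega\le2LB/n$. We next show that
$$\Gamma\le LB^2(1+3B)/n^2.\tag{14}$$
Fix $z=(x,y)\in Z$ and abbreviate $\ell=\ell(y,\cdot)$, $\psi_i=\psi(x;\theta_i)$ and $f_{ij}=f-(\psi_i+\psi_j)/n$. For $i\ne j$,
$$\ell(f)-\ell\big(f_{ij}+\tfrac{\psi_i}n\big)-\ell\big(f_{ij}+\tfrac{\psi_j}n\big)+\ell(f_{ij})=\frac1{n^2}\int_0^1\!\!\int_0^1\psi_i^\top\nabla^2\ell\big(f_{ij}+\tfrac{s\psi_i+t\psi_j}n\big)\psi_j\,ds\,dt .$$
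All arguments lie in the ball of radius $B$. The right side differs from $n^{-2}\psi_i^\top\nabla^2\ell(f_{ij})\psi_j$ by at most $LB^3/n^3$.

Multiply by $v_iv_j$ and take expectations. The last three terms on the left contribute zero, because each is independent of $\theta_i$ or of $\theta_j$. Put $c_i=\mathbb E[v_i\psi_i]$, so that $\|c_i\|\le B\|v_i\|_2$. Since $\theta_i$, $\theta_j$ and $f_{ij}$ are independent,
$$\mathbb E[v_iv_j\ell(f)]\ge n^{-2}c_i^\top\,\mathbb E[\nabla^2\ell(f_{ij})]\,c_j-LB^3n^{-3}\|v_i\|_2\|v_j\|_2 .$$
The matrix $\mathbb E\nabla^2\ell(f_{ij})$ is within $2LB/n$ of $Q=\mathbb E\nabla^2\ell(f)$. Summing over $i\ne j$ therefore gives
$$\sum_{i\ne j}\mathbb E[v_iv_j\ell(f)]\ge\frac1{n^2}\Big[\Big(\sum_ic_i\Big)^{\!\top}Q\Big(\sum_ic_i\Big)-\sum_ic_i^\top Qc_i\Big]-\frac{3LB^3}{n^3}\Big(\sum_i\|v_i\|_2\Big)^2 .$$
By convexity, $0\preceq Q\preceq L\,\mathrm{Id}$. Dropping the first term in the bracket and using $(\sum_i\|v_i\|_2)^2\le n\sum_i\|v_i\|_2^2$ proves (14). Thus $4\Gamma\le\beta$ in parts 2 and 3.

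**Part 2.** For $(x,y)\in Z$ and $\|f_0\|\le B(n-1)/n$, consider
$$\Phi(\vartheta)=\ell\big(y,f_0+\psi(x;\vartheta)/n\big)-\ell(y,f_0).$$
By analyticity and compactness, there is $s>0$ such that all the functions $\ell(y,\cdot)$ extend holomorphically, with uniformly bounded gradients, to the complex $s$-neighborhood of the real ball of radius $B$. Likewise, there is a complex neighborhood $O$ of $K$ to which all the $\psi(x;\cdot)$ extend, with values in that $s$-neighborhood.

Hence $\Phi$ is holomorphic on $O$ and $\sup_O|\Phi|\le C_1/n$. It follows that $\varepsilon\le C_2e^{-cr}/n$, and so
$$18\kappa\varepsilon/\beta\le C_3\,(2r)^m\,e^{-cr}\,\frac Nn\,e^{LBN/n}.$$
The constants do not depend on $n$, $N$ or $r$. The right side is at most one for all $r\ge C(1+N/n)$ if $C$ is large enough.

**Part 3.** Here $\kappa=1$ and $\varepsilon=\omega/2\le LB/n\le\beta/18$. ∎

## E Proof of Proposition 3.8

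Global minimizers exist in both examples by Step 3 of Appendix C, which does not use the inequalities in Assumption 3.4. In both, $G$ acts trivially on the scalar output.

**Part 1.** Let $G=SO(2)$ rotate $x$ and each $\theta_i\in\mathbb R^2$. Take $\psi(x;\vartheta)=\operatorname{cas}\langle x,\vartheta\rangle$, full-covariance blocks and the standard Gaussian prior. Use the loss $\log(1+e^{-y\hat y})$ and one data point with $\|x\|=1$ and $y=-1$.

Suppose $F_\eta$ is invariant. As in Appendix A, the mixture $\frac1n\sum_iq_i$ is then rotation invariant. Distinct Gaussian densities are linearly independent, so $G$ permutes the finite set $\{q_i\}$. Since $G$ is connected, it fixes each element. Thus $q_i=\mathcal N(0,s_i^2\,\mathrm{Id})$ and $F_\eta(gx)=\frac1n\sum_ie^{-s_i^2/2}>0$. Jensen's inequality gives $\mathcal L_\nu(\eta)>\log2>0.693$.

Now take $q_i=\mathcal N(m_i,10^{-2}\,\mathrm{Id})$, with the $m_i$ independent and uniform on the circle of radius $4$. Each factor has divergence $\frac12(14.02+\log10^4)<12$ from its prior. Jointly over the $m_i$ and $\theta$, the output $f(gx;\theta)$ has mean $J_0(4)e^{-1/200}<-0.39$, where $J_0$ is the Bessel function. Its variance is at most $1/n$, because $\operatorname{cas}^2t=1+\sin2t$ and the law of each $\theta_i$ is symmetric.

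The loss is increasing in $\hat y$ and its second derivative is at most $\frac14$. Hence some choice of the $m_i$ satisfies
$$\mathcal L_\nu\le\log(1+e^{-0.39})+\frac1{8n}+\frac{12n}N<0.518+0.125+0.048<0.693 .$$

**Part 2.** Let $G=\{\pm1\}$ act by sign on $x\in\mathbb R$ and on each $\theta_i\in[-1,1]$. Take the uniform prior, $\psi(x;\vartheta)=x\vartheta+(x\vartheta)^2$, the loss $\frac12(y-\hat y)^2$ and the data point $(1,2)$. With $a=\frac1n\sum_i\theta_i$ and $s=\frac1n\sum_i\theta_i^2$,
$$U_\nu=\tfrac12(2-s)^2+\tfrac12a^2 .$$
For $\eta\in H_G$, the $\theta_i$ are independent and centered, so $\mathbb Ea^2=\mathbb Es/n$. Therefore
$$\mathcal L_\nu(\eta)\ge\tfrac12(2-\mathbb Es)^2+\frac{\mathbb Es}{2n}\ge\frac12+\frac1{2n},$$
because the middle expression is decreasing in $\mathbb Es\in[0,1]$.

Let $\theta^\circ\in\{\pm1\}^n$ have equally many entries of each sign, so that $U_\nu(\theta^\circ)=\frac12$. Take $q_i(\vartheta)\propto\exp(20n\,\theta_i^\circ\vartheta)$, which belongs to the family for every $r\ge1$. Then $\mathbb E|\theta_i-\theta_i^\circ|\le1/(20n)$. The density ratio to the prior is at most $60n$, so $D_{\rm KL}(q_i\Vert p_{0,i})\le\log(60n)$. Since $|\partial_iU_\nu|\le5/n$ on $[-1,1]^n$, this choice gives
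$$\mathcal L_\nu\le\frac12+\frac1{4n}+\frac{n\log(60n)}N<\frac12+\frac1{2n}.\qquad∎$$
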